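# Coincidence in Total Variation of the Bulk Spectra of Degenerate and Non-Degenerate Correlated Real Wishart Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirtz, Kieburg and Guhr argued that a real $p\times n$ Wishart ensemble with correlation matrix $C$ and the $lp\times ln$ ensemble with $C\otimes\mathbb 1_l$ share their limiting correlation functions. We determine how far this coincidence reaches in the bulk. We assume that $p\le n$ are comparable and that the eigenvalues of $C$ are bounded above and away from zero. We observe the unfolded spectrum within $K$ mean spacings of finitely many separated energies, which stay away from zero and at which the level density is bounded below. We prove that the total variation distance between the two ensembles tends to zero if and only if $K=o(p)$. The distance is an explicit multiple of $K/p$ up to an error $O(K^2/p^2+p^{-\delta})$, for some $\delta>0$. The same holds for the distance to independent copies of the GOE sine process. For $K$ below a small multiple of $p$, we identify the distance, up to $O(p^{-\delta})$, with that between two explicit Gaussian fields taken modulo one.

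## I. Introduction

Empirical correlation matrices of multivariate time series are commonly judged against Wishart's Gaussian model [1,2]. In practice the comparison uses long stretches of the unfolded spectrum, whereas universality theorems usually concern a bounded number of levels. It is therefore natural to ask how many consecutive levels are universal at once.

We consider real $p\times n$ matrices $W$ with density

$$P(W|C)\propto\exp\Big(-\frac n2\operatorname{tr}WW^TC^{-1}\Big),\tag{1}$$

where $C$ has eigenvalues $\Lambda_1,\dots,\Lambda_p>0$. For $\operatorname{Im}z>0$, let $q(z)$ be the unique solution in the upper half-plane of

$$z=g(q):=-\frac1q+\frac1n\sum_{a=1}^p\frac{\Lambda_a}{1+\Lambda_aq}.\tag{2}$$

It extends continuously to the positive axis [3]. For $p\le n$, the level density of $S=WW^T$ and its counting function are

$$\rho(x)=\frac n{\pi p}\operatorname{Im}q(x),\qquad N(x)=p\int_0^x\rho .$$

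The $l$-fold degenerate ensemble has parameters $(lp,ln,C\otimes\mathbb 1_l)$. It has the same $q$ and $\rho$, and its counting function is $lN$.

Using a supersymmetric saddle point calculation, Wirtz, Kieburg and Guhr [4] found that the unfolded $k$-point functions tend to those of the Gaussian Orthogonal Ensemble (GOE), whatever the value of $l$. At regular soft edges, Tracy–Widom limits are now theorems [5–7]. In the bulk, the uncorrelated case is treated in Refs. [8,9], and Refs. [10,11] provide general methods for universality at a fixed energy. These bulk results concern bounded unfolded windows.

Closer to our question, Meckes and Meckes [12] compare eigenvalue counts of circular unitary ensembles of different sizes on mesoscopic arcs. Figalli and Guionnet [13] treat group integrals at weak coupling by transport maps. Neither approach covers Eq. (1), whose eigenvalue density contains an orthogonal group integral at a coupling of order one.

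Our goal is to compare the full laws on windows of any length. Fix $\tau>0$ and $\alpha\in\mathbb N$. We call an ensemble with energies $E_1,\dots,E_\alpha$ *admissible* if

$$\tau\le\frac pn\le1,\quad\tau\le\Lambda_a\le\frac1\tau,\quad E_o\ge\tau,\quad\rho(E_o)\ge\tau,\quad|E_o-E_{o'}|\ge\tau\ \ (o\ne o').\tag{3}$$

The spectrum of $C$ need not converge. Gaps, cusps and outliers may occur away from the $E_o$.

Let $\mathcal X_K$ be the $\alpha$-tuple of point configurations

$$\{N(\lambda)-N(E_o):\lambda\in\operatorname{spec}S\}\cap[-K,K],\qquad o=1,\dots,\alpha.$$

Let $\mathcal X_K^{(l)}$ be its counterpart for the $l$-fold degenerate ensemble. Let $\mathcal X_K^{(\infty)}$ consist of $\alpha$ independent copies of $\mathrm{Sine}_1$, the GOE bulk process of unit density, restricted to $[-K,K]$. We write

$$d(X,X')=\sup_{\mathcal A}|\mathbb P(X\in\mathcal A)-\mathbb P(X'\in\mathcal A)|$$

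and define a vector $b\in\mathbb R^\alpha$, of Euclidean length $|b|$, by

$$b_o=-\frac1{2\pi\rho(E_o)}\operatorname{Im}\Big(\frac{q''}{q'}-\frac{2q'}q\Big)(E_o).\tag{4}$$

For example, $b_o=1/(4-E_o)$ if $C=\mathbb 1$ and $p=n$.

**Theorem 1.** *There are $\delta,c>0$ such that, for every admissible ensemble, every $K\ge1$ and every $l\in\{2,3,\dots,\infty\}$,*

$$d(\mathcal X_K,\mathcal X_K^{(l)})=\frac{\sqrt\pi}2\Big(1-\frac1l\Big)|b|\,\frac Kp+O\Big(\frac{K^2}{p^2}+p^{-\delta}\Big),\tag{5}$$

$$d(\mathcal X_K,\mathcal X_K^{(l)})\ge c\min(K/p,1)^2-O(p^{-\delta}).\tag{6}$$

*All constants depend only on $\tau$ and $\alpha$. In particular, as $p\to\infty$, the distance tends to zero if and only if $K/p\to0$.*

Thus no test based on such windows with $K=o(p)$ can detect the degeneracy asymptotically. To our knowledge, neither the threshold nor the constant was known for correlated Wishart matrices. As a by-product we obtain the bulk $k$-point statement of Ref. [4], including the factorization between different energies, in local $L^1$ norm with a power rate. We do not treat edges or outliers. The exponent $\delta$ is not optimized, so for $K\le p^{1-\delta}$ Eq. (5) is only an upper bound.

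The proof borrows several ideas:

- changes of variables in the eigenvalue density, from Johansson [14];
- the convexity of local log-gases, from Bourgade, Erdős and Yau [15];
- conditioning on noisy observations, as in stochastic localization [16];
- entropy increments in nested boxes, from Holley and Stroock [17].

Lemma 5 below is an operator norm form of eigenstate thermalization [18] for the observable $C^{-1}$. The Gaussian field that appears is the one of Bai and Silverstein [19].

In Sec. II we introduce this field and state a more precise result, Theorem 2. In Sec. III we estimate the force exerted by the group integral. In Sec. IV we show that the local statistics are universal once a few block averages are given. We complete the proofs in Sec. V and conclude in Sec. VI. A quantitative central limit theorem is proved in the Appendix.

## II. Unfolding and the Gaussian Counting Field

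We first record the regularity of $q$, then describe the Gaussian model, and finally fix the scales.

The symbols $\lesssim$, $\asymp$ and $O$ involve constants depending only on $\tau$ and $\alpha$. We may take $p$ large and $C=\Lambda$ diagonal. Each energy $E_o$ has its own *window*, with its own labels and coordinates, and we mostly suppress the index $o$.

### A. Regularity of the saddle point

At $E=E_o$ we have $\operatorname{Im}q\gtrsim1$. Also $|q|\lesssim1$, because $g(q)=O(1/|q|)$ for large $q$ while $E\ge\tau$. Put $P=\Lambda(1+q\Lambda)^{-1}$. The imaginary part of Eq. (2) reads $n^{-1}\sum_a|qP_a|^2=1$. Hence

$$\operatorname{Re}\big(q^2g'(q)\big)=\frac2n\sum_a(\operatorname{Im}qP_a)^2\gtrsim1.$$

By the inverse function theorem, $q$ continues analytically to a disc of fixed radius around each $E_o$. On these discs $|q|$, $|q'|$ and $\operatorname{Im}q$ are of order one. Since $g'$ is bounded where $\operatorname{Im}q\gtrsim1$, we also have $|q(z)-q(z')|\gtrsim|z-z'|$ on their union.

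Define $\sigma(t)$ by $N(\sigma(t))=N(E)+t$. For a small constant $c_*$ and $|t|\le2c_*p$, this is a bounded analytic function of $t/p$. For real $t$ in this range, $\sigma'\asymp1/p$ and $\rho(\sigma(t))\ge\tau/2$, and the ranges of $\sigma$ for different windows are disjoint.

### B. The Gaussian model

The counting field of a window is

$$\Xi(t)=N(\sigma(t))-\#\{\lambda\le\sigma(t)\}-\theta,\qquad\theta=N(E)-\lfloor N(E)\rfloor+\tfrac12 .$$

Since $\Xi(t)-t+\frac12$ is an integer, $\mathcal X_K$ determines $\Xi$ on $[-K,K]$ up to an additive integer.

Let $Z$ be the Gaussian field on the union of the windows with

$$\mathbb EZ(t)=-\frac1{2\pi}\arg\frac{q'(x)}{q(x)^2}-\theta,\qquad\operatorname{Cov}\big(Z(t),Z(t')\big)=\frac1{\pi^2}\log\left|\frac{q(x)-\overline{q(x')}}{q(x)-q(x')}\right|.\tag{7}$$

Here $x=\sigma(t)$ and $x'=\sigma(t')$ may lie in different windows. The argument is continued from the negative axis through the upper half-plane.

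We expand in Chebyshev polynomials:

$$Z(Ku)=\sum_{j\ge0}\zeta_jT_j(u),\qquad\zeta_j=\int_{-1}^1Z(Ku)\varpi_j(u)\,du,$$

where $\varpi_0=1/(\pi\sqrt{1-u^2})$ and $\varpi_j=2T_j\varpi_0$ for $j\ge1$. Let $\mathcal Z_K$ be the collection, over all windows, of the sequences $(\zeta_0\bmod1,\zeta_1,\zeta_2,\dots)$.

For $a\in\mathbb R^\alpha$, let $\mathcal Z[a]$ be the collection with independent entries in which $\zeta_0$ is uniform and, in window $o$, $\zeta_j$ is normal with mean $a_o\delta_{j1}$ and variance $v_j=2/(\pi^2j)$. Then

$$d(\mathcal Z[a],\mathcal Z[a'])=\operatorname{erf}\big(\pi|a-a'|/4\big).\tag{8}$$

**Theorem 2.** *There are $c_0,\delta>0$, depending only on $\tau$ and $\alpha$, such that for two admissible ensembles of sizes $p\le p'$ and for $1\le K\le c_0p$,*

$$d(\mathcal X_K,\mathcal X_K')=d(\mathcal Z_K,\mathcal Z_K')+O(p^{-\delta}).$$

*This also holds for $p'=\infty$, meaning $\mathcal X_K'=\mathcal X_K^{(\infty)}$ and $\mathcal Z_K'=\mathcal Z[0]$.*

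The two ensembles may have different correlation matrices, aspect ratios and energies. We choose $c_0\le c_*/16$ small enough for the next lemma.

**Lemma 3.** *Let $\vartheta=K/p\le2c_0$. The covariance (7) is positive definite on the windows $[-K,K]$, and the following hold.*

*(a) $d(\mathcal Z_K,\mathcal Z[\vartheta b])\lesssim\vartheta^2$.*

*(b) $d(\mathcal Z_K,\mathcal Z_L)\lesssim L/K-1$ for $K\le L\le2c_0p$.*

*(c) Replacing all $\zeta_j$ with $j>w\ge1$ by independent $\mathcal N(0,v_j)$ variables changes the law by $O(2^{-w})$.*

*(d) The model $\mathcal Z_K^{(l)}$ of the degenerate ensemble, with $\mathcal Z_K^{(\infty)}=\mathcal Z[0]$, satisfies $d(\mathcal Z_K,\mathcal Z_K^{(l)})\gtrsim\vartheta^2$ for $2\le l\le\infty$.*

*Proof.* Within one window, the covariance is $-\pi^{-2}\log(|t-t'|/p)$ plus a bounded analytic function of $(t/p,t'/p)$. Between different windows it is bounded and analytic. We use

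$$-\log|u-u'|=\log2+\sum_{j\ge1}\frac2jT_j(u)T_j(u')$$

and set $v_0=\pi^{-2}\log(2/\vartheta)$. The covariance matrix of the $\zeta_j$ is then $\operatorname{diag}(v_j)+e$. By analyticity, for a constant $c_1$,

$$|e_{jk}|+\vartheta|\partial_\vartheta e_{jk}|\lesssim(c_1\vartheta)^{j+k},\qquad\vartheta|\partial_\vartheta\mathbb E\zeta_j|\lesssim(c_1\vartheta)^j.$$

Moreover $\mathbb E\zeta_1=\vartheta b_o+O(\vartheta^2)$, and $|\mathbb E\zeta_j|\lesssim(c_1\vartheta)^j$ for $j\ge2$. For small $c_0$, the matrix $e_{jk}/\sqrt{v_jv_k}$ has Hilbert–Schmidt norm below $1/2$. This proves positivity.

By Pinsker's inequality, two Gaussian laws with means $\mathfrak m,\mathfrak m'$ and covariances $\Sigma,\Sigma'$ satisfy, in any dimension,

$$d\lesssim\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{\rm HS}+|\Sigma^{-1/2}(\mathfrak m'-\mathfrak m)|.\tag{9}$$

This gives (b), (c), and the part of (a) concerning $j\ge1$.

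Conditionally on the entries with $j\ge1$, the vector of the $\zeta_0$ has covariance $v_0\mathbb 1_\alpha+O(1)$. The Fourier coefficient of its law modulo one at $k\in\mathbb Z^\alpha$ is therefore at most $(O(\vartheta))^{2|k|^2}$. This completes (a).

Finally,

$$|\mathbb Ee^{2\pi i\zeta_0}|=e^{-2\pi^2\operatorname{Var}\zeta_0}=\kappa\vartheta^2(1+O(\vartheta)),$$

where $\kappa\asymp1$ depends only on $q$, $\rho$ and $E$. Degeneracy replaces $\vartheta$ by $\vartheta/l$ and leaves $\kappa$ unchanged. This proves (d). ∎

### C. Scales and rigidity

A small exponent $\epsilon\le10^{-4}/\alpha$ will be fixed in the Appendix. We set

$$w=\lfloor K^\epsilon\rfloor,\qquad M=w^{100\alpha},\qquad R=\lceil K/M^5\rceil,\qquad D=M^3R,\qquad p_*=\lfloor c_*p\rfloor.$$

Until Sec. V B we assume

$$p/w\le K\le c_0p.\tag{10}$$

In each window, $\lambda_i$ denotes eigenvalue number $\lfloor N(E)\rfloor+i$ in increasing order. We put

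$$x_i=N(\lambda_i)-N(E),\qquad\xi_i=x_i-i.$$

Let $\mathcal G_r$ be the event that $|\xi_i|<rw$ for all $|i|\le p_*$ in all windows. We write "w.o.p." for "with probability $1-O_s(p^{-s})$ for every $s$".

We use the rigidity theorem of Alt, Erdős and Krüger [20, Theorem 2.4(i)]. It applies because $W$ has independent centered Gaussian entries with variances of order $1/n$, and $p\asymp n$. It states that for any $c,\epsilon'>0$, w.o.p., eigenvalue number $\lceil N(x)\rceil$ lies within $p^{-1+\epsilon'}$ of $x$, simultaneously for all $x\ge c$ with $\rho(x)\ge c$. Hence $\mathcal G_1$ holds w.o.p.

## III. The Force Exerted by the Group Integral

Write $S=O\lambda O^T$ and $A=O^TC^{-1}O$, so that $\|A\|\le1/\tau$. With respect to Lebesgue and Haar measure, $(\lambda,O)$ has density proportional to [2]

$$\prod_{i<j}|\lambda_j-\lambda_i|\ \prod_i\lambda_i^{(n-p-1)/2}\ \exp\Big(-\frac n2\sum_i\lambda_iA_{ii}\Big).\tag{11}$$

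Let $I(\lambda)$ be the Haar integral of the last factor. The function $\log I$ is convex, and

$$\partial_{\lambda_i}\log I=-\frac n2h_i,\qquad h_i=\mathbb E[A_{ii}\,|\,\lambda].$$

Let $f$ be the joint density of all eigenvalues, with the $x_i$, $|i|\le p_*$, used as coordinates in the windows. Define the residual force $F_i$ by

$$\partial_{x_i}\log f=\sum_{0<|j-i|\le D}\frac1{x_i-x_j}+F_i.\tag{12}$$

**Proposition 4.** *For $|i|\le p_*/4$ we have $|F_i|\lesssim1$ on $\mathcal G_5$, and $|F_i|\lesssim w/D$ w.o.p.*

We prove this in three steps, working in one window. Put $m=\lfloor p/w\rfloor$, and fix an integer $k=k(\epsilon)$ with $w^{-k/2}\le1/p$.

### A. Compressions of the inverse correlation matrix

**Lemma 5.** *Let $J\subset[-p_*/2,p_*/2]$ consist of $(k+1)m$ consecutive labels. There is a real function $a(\lambda)$ such that the block $A_{JJ}$ satisfies $\|A_{JJ}-a\|\lesssim w^{-1/2}$ w.o.p.*

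*Proof.* Fix $i\in J$. For $|s|\le2w^{-1/2}$ set

$$u(s)=\sum_{j\ne i}\log|\lambda_i+s-\lambda_j|+\frac{n-p-1}2\log(\lambda_i+s).$$

Moving $\lambda_i$ to $\lambda_i+s$ maps the ordered chamber into a union of $p$ chambers. Therefore Eq. (11) gives

$$\mathbb E\big[1_{\mathcal G_5}\,e^{u(s)-u(0)-nsA_{ii}/2}\big]\le p.\tag{13}$$

Define $u_0$ by replacing, in $u$, the sum over $|j|\le p_*$ by $\int_{-p_*}^{p_*}\log|\lambda_i+s-\sigma(t)|\,dt$. On $\mathcal G_5$ we have $|u_0'|+|u_0''|\lesssim n$. Indeed, $\rho$ is analytic on the window, and the remaining eigenvalues are at distance $\gtrsim1$.

We compare $u$ with $u_0$ on $\mathcal G_5$. A label at distance $r>10w$ from $\sigma^{-1}(\lambda_i+s)$ causes an error $O(w/r)$. Each of the other $O(w)$ terms of the sum is bounded above, and its average over an $s$-interval of length $1/n$ is at least $-O(\log p)$. The corresponding part of the integral is $O(w\log p)$. So $u-u_0\le O(w\log p)$ pointwise, and $u-u_0\ge-O(w\log p)$ on average over such an interval.

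Put $a=2u_0'(0)/n$. Average Eq. (13) over intervals of length $1/n$ at $s=\pm w^{-1/2}$ and apply Jensen's inequality. Since $ns^2\asymp m$ and $w\log p\le m$, we obtain

$$\mathbb E\Big[1_{\mathcal G_5}\exp\Big(\frac n{2\sqrt w}|A_{ii}-a|\Big)\Big]\le e^{O(m)}.\tag{14}$$

Now let $v\in\mathbb R^J$ be a unit vector, and let $U$ be the reflection exchanging $v$ and the basis vector $e_i$. On $\mathcal G_5$, the matrix $U\lambda U-\lambda$ has rank at most two and norm $O(m/p)$. The substitution $O\to OU$ thus changes Eq. (11) by a factor $e^{O(m)}$. It turns $A_{ii}$ into $v^TAv$, so Eq. (14) also holds for $v^TAv$.

A union bound over a $1/4$-net of at most $9^{|J|}$ unit vectors gives

$$\mathbb P\big(\mathcal G_5,\ \|A_{JJ}-a\|>2Tw^{-1/2}\big)\le e^{O(m)-Tm/2}.$$

We take for $T$ a large constant. ∎

### B. Polynomial approximation

**Lemma 6.** *Split $J$ into consecutive intervals $J_0,\dots,J_k$ of $m$ labels each. W.o.p. there is a polynomial $\Pi$ of degree less than $k$, depending on $\lambda$, such that $h_i=\Pi(\lambda_i)+O(1/p)$ for all $i\in J_0$.*

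*Proof.* Let $\nabla_{ij}$ generate rotations of columns $i$ and $j$ of $O$, normalized by $\nabla_{ij}A_{ii}=2A_{ij}$. Integration by parts in Eq. (11) gives

$$\mathbb E[\nabla_{ij}\phi\,|\,\lambda]=n(\lambda_i-\lambda_j)\,\mathbb E[A_{ij}\phi\,|\,\lambda].$$

For distinct labels set

$$\mathcal C(i_0,\dots,i_r)=\mathbb E[A_{i_0i_1}A_{i_1i_2}\cdots A_{i_ri_0}\,|\,\lambda],$$

so that $\mathcal C(i)=h_i$. The choice $(i,j)=(i_0,i_r)$ and $\phi=A_{i_0i_1}\cdots A_{i_{r-1}i_r}$ yields

$$\mathcal C(i_1,\dots,i_r)-\mathcal C(i_0,\dots,i_{r-1})=n(\lambda_{i_0}-\lambda_{i_r})\,\mathcal C(i_0,\dots,i_r).$$

Hence $(-n)^r\mathcal C(i_0,\dots,i_r)$ is the divided difference of the data $(\lambda_j,h_j)$ at these labels.

For $(i_1,\dots,i_k)\in J_1\times\dots\times J_k$, take the polynomial that interpolates the data at these $k$ labels. Let $\Pi$ be the average of all these polynomials. For $i\in J_0$, Newton's remainder formula gives

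$$h_i-\Pi(\lambda_i)=\Big(-\frac nm\Big)^k\,\mathbb E\big[(A\Theta_1A\Theta_2\cdots\Theta_kA)_{ii}\,\big|\,\lambda\big].$$

Here $\Theta_r$ is diagonal with entries $(\lambda_i-\lambda_j)1_{j\in J_r}$, so $\|\Theta_r\|\lesssim m/n$ on $\mathcal G_5$.

Only off-diagonal blocks of $A_{JJ}$ occur in the product. Each has norm at most $\min(\|A_{JJ}-a\|,1/\tau)$. By Lemma 5 and Markov's inequality, the right side is $O(w^{-(k+1)/2})$ w.o.p. ∎

### C. Size of the force

*Proof of Proposition 4.* With $i$ and $j$ running over $[-p_*,p_*]$, write

$$\log f=\sum_{i<j}\Big[\log(x_j-x_i)-\frac{x_j-x_i}{j-i}\Big]+V.\tag{15}$$

Up to terms independent of these $x_i$,

$$V=\log I+\sum_{i<j}\log\frac{\sigma(x_j)-\sigma(x_i)}{x_j-x_i}+\sum_i\Big[\log\sigma'(x_i)+\frac{n-p-1}2\log\sigma(x_i)+\sum_{|j'|>p_*}\log|\sigma(x_i)-\lambda_{j'}|+t_ix_i\Big],$$

where $t_i=\sum_{j\ne i}(i-j)^{-1}$. For $|i|\le p_*/2$ we have $t_i=\log\frac{p_*+i}{p_*-i}+O(1/p)$.

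This formula has two consequences on $\mathcal G_5$, for the variables with $|i|\le p_*/2$. First,

$$\nabla^2V\ge-O(1/p).\tag{16}$$

Indeed, the explicit terms have diagonal second derivatives $O(1/p)$ and mixed ones $O(1/p^2)$. The function $\log I$ is convex in $\lambda$, and the change of variables adds only the diagonal matrix $-\frac n2\sigma''(x_i)h_i=O(1/p)$. Second,

$$\partial_iV=\phi(i/p)-\frac n2\sigma'(x_i)h_i+O(w/p),\tag{17}$$

where $\phi$ depends on the configuration but has uniformly bounded derivatives of every fixed order. In particular $|\partial_iV|\lesssim1$.

Let $J_0=\{i_0+1,\dots,i_0+m\}$ and $u_i=(i-i_0)/m$. The polynomial $\Pi$ of Lemma 6 is bounded at the points $\lambda_i$, $i\in J_0$. Among these are $k$ points at mutual distances $\gtrsim m/p$. So $\Pi$ has bounded coefficients in the variable $(\lambda-\sigma(i_0))p/m$.

In Eq. (17) we insert $h_i=\Pi(\sigma(x_i))+O(1/p)$ and replace $x_i$ by $i$, at a cost $O(w/m)$. We then replace $\phi$, $\sigma$ and $\sigma'$ by their Taylor polynomials of order $k$ at the left end of $J_0$. Thus, w.o.p.,

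$$\partial_iV=\Pi_1(u_i)+O(w/m),\qquad i\in J_0,\tag{18}$$

with a random polynomial $\Pi_1$ of degree at most $k_1=k_1(k)$.

It remains to show that $\Pi_1$ is small. Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,1)$. Let $\psi(u)=\pm u^r\chi(u)$ with $0\le r\le k_1$. Consider the order-preserving map

$$x_i\to x_i+\psi_i,\qquad\psi_i=\psi\big((x_i-i_0)/m\big).$$

On $\mathcal G_1$ it moves only labels in $J_0$, and its Jacobian is $e^{O(1)}$. The segment from a configuration to its image stays in $\mathcal G_5$.

Put $\beta_{ij}=(\psi_j-\psi_i)/(x_j-x_i)$. This vanishes unless $i$ or $j$ lies in $J_0$, and $|\beta_{ij}|\lesssim1/(m+|i-j|)$. The pair sum in Eq. (15) changes by

$$\sum_{i<j}\Big[\log(1+\beta_{ij})-\beta_{ij}-\beta_{ij}\frac{\xi_j-\xi_i}{j-i}\Big]=O(w\log p).$$

By Eq. (16), the change of $V$ is at least $\sum_i\psi_i\partial_iV-O(1)$. The image of $\mathcal G_1$ has probability at most one, so

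$$\mathbb E\Big[1_{\mathcal G_1}\exp\Big(\sum_i\psi_i\partial_iV\Big)\Big]\le e^{O(w\log p)}.$$

Using both signs, we get $|\sum_i\psi_i\partial_iV|\le w^2$ w.o.p. Replacing $\psi_i$ by $\psi(u_i)$ costs $O(w)$. Hence Eq. (18) gives

$$\Big|\frac1m\sum_{i\in J_0}\chi(u_i)\,u_i^r\,\Pi_1(u_i)\Big|\lesssim\frac{w^2}m,\qquad0\le r\le k_1.$$

The Gram matrix of the monomials in these sums converges to a positive definite matrix. So the coefficients of $\Pi_1$ are $O(w^2/m)$. Covering $[-p_*/4,p_*/4]$ by such intervals $J_0$, we find $|\partial_iV|\lesssim w^3/p$ there w.o.p.

Finally, on $\mathcal G_5$,

$$F_i=\partial_iV+\sum_{|j-i|>D,\ |j|\le p_*}\Big(\frac1{x_i-x_j}-\frac1{i-j}\Big)=\partial_iV+O(w/D),$$

and $w^3/p\lesssim w/D$. ∎

## IV. Local Statistics Given the Block Averages

We now show that the ensemble influences $\mathcal X_K$ only through a few noisy averages. Sec. IV A introduces a reference gas, Sec. IV B compares it with the ensemble, and Sec. IV C removes the labels. All pair sums run over pairs within one window.

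Put $r_k=(M^2+k)D$ for $1\le k\le M$, and let $L=r_M$. Then $r_1\ge K+D$ and $L/K-1\lesssim1/M$. Let $B_k$ be the set of labels $-r_k<i\le r_k$ in all windows.

We divide $B_M$ into the $O(M^5)$ blocks $aR<i\le(a+1)R$. Let $\bar\xi_a$ be the average of $\xi_i$ over block $a$, and set

$$y_a=\bar\xi_a+\eta_a.$$

Here and below, $\eta$ denotes an independent standard Gaussian vector. For a Markov kernel $\mathsf K$, we write $\mathsf Ky$ for its output on the input $y$.

**Proposition 7.** *There is a Markov kernel $\mathsf K$, independent of the ensemble, with $d(\mathcal X_K,\mathsf Ky)\lesssim1/w$. It acts independently and identically on the windows. It is unchanged when an integer is added to all components of $y$ in one window.*

### A. The reference gas

On the convex set of ordered configurations $(x_i)_{i\in B_M}$ with $|\xi_i|<3w$, let $\mu^y$ be the probability measure with density proportional to $e^{-\mathcal H}$, where

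$$\mathcal H=\sum_{0<j-i\le D}\Big[\frac{x_j-x_i}{j-i}-\log(x_j-x_i)\Big]+\frac12\sum_a(y_a-\bar\xi_a)^2.$$

It is a product over the windows and does not depend on the ensemble.

Keeping only the pairs within one block, we see that $\nabla^2\mathcal H$ dominates the quadratic form

$$Q(v)=\sum_a\Big[\frac{\mathcal E_a(v)}{49w^2}+\bar v_a^2\Big],\qquad\mathcal E_a(v)=\sum_{i<j\text{ in block }a}\frac{(v_i-v_j)^2}{(i-j)^2}.$$

We claim that

$$\|v\|_2^2\lesssim w^2R\,Q(v),\qquad\|v\|_\infty^2\lesssim w^3Q(v).\tag{19}$$

The first bound follows from $\sum_{i\in a}(v_i-\bar v_a)^2\le R\,\mathcal E_a$. For the second, join $\{i\}$ to its block by $O(\log R)$ nested intervals, each at most twice as long as the previous one. By the Cauchy–Schwarz inequality, successive averages of $v$ differ by at most $2\sqrt{\mathcal E_a}$. It remains to use $\log^2R\lesssim w$.

The Bakry–Émery criterion on a convex domain [21] gives, for a probability measure $\nu$ with locally Lipschitz density,

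$$\operatorname{Ent}(\nu|\mu^y)\le\frac12\,\mathbb E_\nu\,Q^{-1}\Big(\nabla\log\frac{d\nu}{d\mu^y}\Big).\tag{20}$$

By Eq. (19), the dual form satisfies

$$Q^{-1}(v+v')\lesssim w^2R\|v\|_2^2+w^3\|v'\|_1^2.$$

### B. Entropy in nested windows

In this subsection we condition the ensemble on $\mathcal G_3$. Let $\nu^y$ be the law of all eigenvalues given $y$. Its density is proportional to

$$1_{\mathcal G_3}\,f\,\exp\Big(-\frac12\sum_a(y_a-\bar\xi_a)^2\Big).$$

We fix $y$ with $\|y\|_\infty\le4w$, which holds w.o.p. The force across the boundary of $B_k$ is

$$\Psi_i^k=\sum_{j\notin B_k,\ |j-i|\le D}\Big(\frac1{x_i-x_j}-\frac1{i-j}\Big),\qquad i\in B_k.$$

**Lemma 8.** *Under $\nu^y$ for $k\le M$, and under $\mu^y$ for $k<M$, we have $\mathbb E[\|\Psi^k\|_1^{3/2}\,|\,x_{B_k}]\lesssim w^6$, uniformly in $x_{B_k}$.*

*Proof.* We consider the right end $r=r_k$ of one window. The other ends are treated in the same way. Put $s=x_{r+1}-x_r$.

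At most $t$ pairs at label distance $t$ cross this end. For $t\ge12w$ each contributes $O(w/t^2)$. For smaller $t$ each contributes at most $1+1/s$. The total is $O(w^2(1+1/s))$, so it suffices to prove $\mathbb Es^{-3/2}\lesssim w^3$.

Condition on all variables except $x_{r+1},\dots,x_{r+7w}$, and let $\pi$ be the density of the latter. For $\varepsilon>0$ consider the vector field

$$v_j=\phi\,u_j,\qquad\phi=(s+\varepsilon)^{-1/2},\qquad u_j=(1-x_j+x_r)_+.$$

We inspect the boundary of the domain:

- Where two particles meet, $\pi$ vanishes.
- On an upper wall $x_j=j+3w$ we have $x_j\ge x_r+1$, so $v_j=0$.
- On a lower wall $x_j=j-3w$, the field does not point outwards.

The divergence theorem therefore gives

$$\mathbb E\sum_j(\partial_jv_j+v_j\partial_j\log\pi)\le0.$$

The divergence is at least $-\phi u_{r+1}/(2s)-O(w\phi)$.

In $\sum_ju_j\partial_j\log\pi$, the repulsion from labels $i\le r$ is nonnegative and contains the term $u_{r+1}/s$. A pair $j,j'>r$ contributes $(u_j-u_{j'})/(x_j-x_{j'})$. This is bounded by $\min(1,|x_j-x_{j'}|^{-1})$ and vanishes unless one label is at most $r+7w$. These pairs sum to $O(w^2)$. The remaining forces are the constants $1/(i-j)$, the $y$-term and, for $\nu^y$, the force $F_j$. They are $O(\log K)$ per particle by Proposition 4.

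Altogether $\mathbb E[\phi u_{r+1}/s]\lesssim w^2\,\mathbb E\phi$. Since $u_{r+1}/s\ge1/s-1$ and $\phi^2\le1/s$,

$$\mathbb E\phi^3\lesssim w^2\,\mathbb E\phi\le w^2(\mathbb E\phi^3)^{1/3}.$$

Letting $\varepsilon\to0$ proves the claim. ∎

Let $\nu_k$ and $\mu_k$ be the marginals of $\nu^y$ and $\mu^y$ on $B_k$. The entropies $H_k=\operatorname{Ent}(\nu_k|\mu_k)$ increase with $k$.

The walls for the outer variables do not depend on the inner ones, and both densities vanish at collisions. We may therefore differentiate the marginal densities under the integral sign. The interactions within $B_k$ cancel. So do the $y$-terms, since $B_k$ is a union of blocks. By Eq. (12),

$$\nabla\log\frac{d\nu_k}{d\mu_k}=\mathbb E_{\nu^y}[F\,|\,x_{B_k}]+\mathbb E_{\nu^y}[\Psi^k\,|\,x_{B_k}]-\mathbb E_{\mu^y}[\Psi^k\,|\,x_{B_k}].\tag{21}$$

The last term is absent for $k=M$.

For $k<M$, the vector $\Psi^k$ depends only on $x_{B_{k+1}}$. Let $d_k$ be the total variation distance between the two conditional laws of $x_{B_{k+1}}$ given $x_{B_k}$. By Lemma 8 and Hölder's inequality, the difference of the last two terms in Eq. (21) has $\ell^1$ norm $O(w^4d_k^{1/3})$. By Pinsker's inequality and the chain rule for entropy,

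$$\mathbb E_{\nu_k}d_k^2\le H_{k+1}-H_k.$$

Let $\bar H_k$ be the expectation of $H_k1_{\|y\|_\infty\le4w}$ over $y$. Proposition 4 gives

$$w^2R\ \mathbb E\sum_{i\in B_M}F_i^2\lesssim\frac{w^4RL}{D^2}\lesssim\frac{w^4}M.$$

We apply Eq. (20) to the density $d\nu_k/d\mu_k$ and use Jensen's inequality. The result is

$$\bar H_M\lesssim w^{11},\qquad\bar H_k\lesssim\frac{w^4}M+w^{11}(\bar H_{k+1}-\bar H_k)^{1/3}\quad(k<M).$$

One of the $M-1$ increments is $O(w^{11}/M)$. For this $k$ we get $\bar H_1\le\bar H_k\lesssim w^{15}M^{-1/3}$. Hence

$$\mathbb E\,d(\nu_1,\mu_1)\lesssim w^8M^{-1/6}\le w^{-\alpha-1}.\tag{22}$$

### C. Removing the labels

*Proof of Proposition 7.* Let $\mathsf K_0(y,\cdot)$ be the law under $\mu^y$ of the configurations $\{x_i\}\cap[-K,K]$. Only labels in $B_1$ contribute to them, and the same is true for the ensemble on $\mathcal G_3$. By Eq. (22), the following holds for $s=0$ and all measurable sets $\mathcal A$ and $\mathcal B$:

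$$\mathbb P(\mathcal X_K\in\mathcal A,\ y\in\mathcal B)=\mathbb E\big[\mathsf K_0(y+s,\mathcal A)\,1_{y\in\mathcal B}\big]+O(w^{-\alpha-1}).\tag{23}$$

We claim that Eq. (23) holds for every $s\in\mathbb Z^\alpha$ with $|s_o|\le2w$, where $s_o$ is added to all components of $y$ in window $o$.

To see this, relabel $x_i'=x_{i+s}$, so that $\xi_i'=\xi_{i+s}+s$. This does not change $\mathcal X_K$. In place of $\mathcal G_3$, condition on the event that $|\xi_i+s|<3w$ for all $|i|\le p_*$. This event lies between $\mathcal G_1$ and $\mathcal G_5$, and Eq. (12) involves only differences of labels. Thus Sec. IV B applies to $x'$ and $y'=\bar\xi'+\eta$.

On $\mathcal G_1$ we have $\bar\xi_a'=\bar\xi_a+s+O(w^2/R)$. Given the eigenvalues, the laws of $y'$ and $y+s$ therefore differ by $O(M^{5/2}w^2/R)=O(w^{-\alpha-1})$. This proves the claim.

Let $s_o(y)$ be minus the integer part of the component of $y$ belonging to block $a=0$ of window $o$. W.o.p. $|s_o(y)|\le2w$. Take $\mathcal B=\{s(y)=s\}$ in Eq. (23) and sum over the $O(w^\alpha)$ values of $s$. The kernel $\mathsf K(y,\cdot)=\mathsf K_0(y+s(y),\cdot)$ has all the stated properties. ∎

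## V. Comparison of the Ensembles

We first treat the large windows (10). We then identify the limit and pass to arbitrary windows.

### A. Large windows

The following central limit theorem is proved in the Appendix.

**Proposition 9.** *Let $\omega_a$ be at most $M^6$ smooth functions, each supported in $[-2K,2K]$ in one window. Suppose that $\|\omega_a^{(k)}\|_\infty\lesssim_k(M^{10}/p)^{k+1}$ for all $k\ge0$. Put $Y_a=\int\omega_a\Xi$ and $\hat Y_a=\int\omega_aZ$. If $\epsilon$ is small enough, then $d(Y+\eta,\hat Y+\eta)\lesssim p^{-1/4}$.*

With it, each of $\mathcal X_K$ and $\mathcal Z_K$ can be simulated from the other without knowing the ensemble.

**Proposition 10.** *Under condition (10), there are Markov kernels $\mathsf U_K$ and $\mathsf V_K$, independent of the ensemble, such that*

$$d(\mathcal X_K,\mathsf U_K\mathcal Z_K)\lesssim1/w,\qquad d(\mathcal Z_K,\mathsf V_K\mathcal X_K)\lesssim1/w.$$

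*The kernel $\mathsf U_K$ acts independently and identically on the windows.*

*Proof.* On $\mathcal G_1$ and for $|t|\le2K$ we have $|\Xi(t)|\lesssim w$ and

$$\Xi(t)=t-\tfrac12-\lfloor t\rfloor+\sum_i\big(1_{i\le t}-1_{x_i\le t}\big).$$

Hence the average of $\Xi$ over $[aR,(a+1)R]$ is $\bar\xi_a+O(w^2/R)$.

Let $\omega_a$ be a smooth probability density on this interval, obtained from the uniform one by smoothing its ends on the scale $R/M^3$. Then $|Y_a-\bar\xi_a|\lesssim w/M^3$ on $\mathcal G_1$. There are $O(M^5)$ blocks, so

$$d(y,Y+\eta)\lesssim wM^{-1/2}\le1/w.$$

Propositions 7 and 9 give $d(\mathcal X_K,\mathsf K(\hat Y+\eta))\lesssim1/w$.

Up to one additive integer per window, $\hat Y$ is a fixed function of $\mathcal Z_L$, and $\mathsf K$ ignores these integers. This defines $\mathsf U_K$. By Lemma 3(b), replacing its input $\mathcal Z_L$ by $\mathcal Z_K$ costs $O(1/M)$.

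For the converse, let $0\le j\le w$. Cut $\varpi_j$ off smoothly within distance $O(1/M)$ of $\pm1$. Then add a multiple $O(M^{-1/2})$ of a fixed bump function to restore the integral $\delta_{j0}$. Call the result $\tilde\varpi_j$ and set

$$Y_j=\int\Xi(Ku)\tilde\varpi_j(u)\,du.$$

The vector $(Y_0\bmod1,Y_1,\dots,Y_w)$ is a fixed function of $\mathcal X_K$. Proposition 9, applied to the weights multiplied by $w^3$, shows that $Y+w^{-3}\eta$ is within $O(1/w)$ of $\hat Y+w^{-3}\eta$.

The difference $\tilde\varpi_j-\varpi_j$ has integral zero and $L^1$ norm $O(M^{-1/2})$. Moreover $\int\big|\log|u-u'|\big|\,\varpi_0(u')\,du'$ is bounded for $|u|\le1$. So the means and covariances of $\hat Y_j$ and $\zeta_j$ differ by $O(M^{-1/2})$. The covariance matrix of $(\zeta_j)_{j\le w}$ is $\gtrsim1/w$. By Eq. (9), $\hat Y+w^{-3}\eta$ is within $O(1/w)$ of $(\zeta_j)_{j\le w}$.

Let $\mathsf V_K$ compute $Y$, add the noise $w^{-3}\eta$, and append independent $\mathcal N(0,v_j)$ variables for $j>w$. Lemma 3(c) finishes the proof. ∎

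Markov kernels contract total variation. So two admissible ensembles that both satisfy condition (10) obey

$$d(\mathcal X_K,\mathcal X_K')=d(\mathcal Z_K,\mathcal Z_K')+O(1/w).\tag{24}$$

Furthermore, $\mathsf U_K\mathcal Z[0]$ has a product law $\pi_K^{\otimes\alpha}$ that does not depend on the ensemble. By Lemma 3(a),

$$d(\mathcal X_K,\pi_K^{\otimes\alpha})\lesssim K/p+1/w.\tag{25}$$

### B. Arbitrary windows and the sine process

Put $K_p=p^{1-\epsilon/2}$. For large $p$, condition (10) holds with $K=K_p$ for all sizes between $p$ and $4p$. The right side of Eq. (25) is then $O(p^{-\epsilon/2})$.

Consider the uncorrelated ensemble with $p$ even, $n=p+2$ and $E_o=1+o/\alpha$. We may decrease $\tau$ at the outset so that it is admissible for large $p$. Let $\mathcal W_p$ be the unfolded process of its first window.

By Ref. [8, Theorem 1.6], the rescaled Pfaffian kernel of this Laguerre orthogonal ensemble converges to the GOE sine kernel, uniformly on compact sets. Hence $\mathcal W_p$ converges weakly to $\mathrm{Sine}_1$.

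Restricting the window decreases the distance. So Eq. (25) shows, for $j\ge1$, that $\mathcal W_{2^jp}$ and $\mathcal W_{2^{j+1}p}$ differ by $O((2^jp)^{-\epsilon/2})$ on $[-K_p,K_p]$. This sequence is Cauchy in total variation, and its limit must be $\mathrm{Sine}_1$. Thus $\mathcal W_{2p}$, and with it $\pi_{K_p}$, is within $O(p^{-\epsilon/2})$ of $\mathrm{Sine}_1$ on that interval.

Using Eq. (25) once more, we obtain for every admissible ensemble

$$d(\mathcal X_K,\mathcal X_K^{(\infty)})\lesssim p^{-\epsilon/2},\qquad K\le K_p.\tag{26}$$

*Proof of Theorem 2.* Take $\delta=\epsilon/2$. If $K\le K_p$, both distances are $O(p^{-\delta})$ by Eq. (26), Lemma 3(a) and Eq. (8).

Now let $K>K_p$, so that $p\le Kw$ and $1/w\lesssim p^{-\delta}$. If $p'\le Kw$, the claim is Eq. (24).

Otherwise, consider also the $\lfloor Kw/p\rfloor$-fold degenerate version of the first ensemble. Both it and the second ensemble have a size $p''\ge Kw/2$, so that $K\le K_{p''}$. By Eq. (26), their processes are within $O(p^{-\delta})$ of $\mathcal X_K^{(\infty)}$. By Lemma 3(a) and Eq. (8), their Gaussian models are within $O(1/w)$ of $\mathcal Z[0]$. We may therefore replace the second ensemble by this degenerate one, to which Eq. (24) applies. ∎

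*Proof of Theorem 1.* The degenerate ensemble is admissible and has the same vector $b$. For $K\le c_0p$, Theorem 2, Lemma 3(a) and Eq. (8) give

$$d(\mathcal X_K,\mathcal X_K^{(l)})=\operatorname{erf}\Big(\frac\pi4\Big(1-\frac1l\Big)|b|\frac Kp\Big)+O\Big(\frac{K^2}{p^2}+p^{-\delta}\Big).$$

Since $|b|\lesssim1$, this is Eq. (5). Lemma 3(d) gives Eq. (6). For $K>c_0p$, Eq. (5) is trivial and Eq. (6) follows from monotonicity in $K$. ∎

### C. Correlation functions

Fix $K$ and $k$. Let $R_k$ and $R_k^{(\infty)}$ be the $k$-point functions of $\mathcal X_K$ and $\mathcal X_K^{(\infty)}$ on the union of the windows. Let $\#$ and $\#_\infty$ be their numbers of points. The Cauchy–Schwarz inequality gives

$$\|R_k-R_k^{(\infty)}\|_{L^1}^2\le2\,d(\mathcal X_K,\mathcal X_K^{(\infty)})\,\big(\mathbb E\#^{2k}+\mathbb E\#_\infty^{2k}\big).$$

By rigidity, $\mathbb E\#^{2k}$ grows more slowly than any power of $p$. Hence $\|R_k-R_k^{(\infty)}\|_{L^1}=O_{K,k}(p^{-\delta/3})$. This applies to every admissible ensemble, and so to every degree of degeneracy.

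## VI. Conclusions

Under the assumptions (3) we have obtained three results on the bulk spectrum.

First, the coincidence found in Ref. [4] holds for the entire law of $o(p)$ unfolded levels, uniformly in the degeneracy. It fails on every window whose length is proportional to $p$.

Second, the leading discrepancy on long windows is explicit. It comes from the $1/p$ correction to the level density, which degeneracy divides by $l$. Even where this correction vanishes, the phase of the counting function modulo one separates the ensembles at order $(K/p)^2$, up to the error $O(p^{-\delta})$.

Third, for $K\le c_0p$ the distance between any two admissible ensembles equals that between their Gaussian counting fields modulo one, again up to $O(p^{-\delta})$.

We have not determined the optimal rate for bounded $K$, and we make no claim about windows that reach an edge.

## Appendix: Proof of Proposition 9

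The mean and covariance below are those of Bai and Silverstein [19]. We need them with a power rate and for a growing number of test functions. We combine Stein's method, as used for $\beta$-ensembles in Ref. [22], with the passage from resolvents to smooth functions of Ref. [23].

**Notation.** For $u$ analytic off the real axis, put

$$\langle\varphi,u\rangle=\lim_{\varepsilon\downarrow0}\frac1{2\pi i}\int\varphi(x)\,[u(x+i\varepsilon)-u(x-i\varepsilon)]\,dx.$$

Suppose that $|u(z)|\lesssim|\operatorname{Im}z|^{-k}$ on bounded sets and that $\varphi$ is supported in a fixed interval. The Helffer–Sjöstrand formula then gives $|\langle\varphi,u\rangle|\lesssim\|\varphi\|_{C^{k+1}}$. The same holds for random $u$ with bounds in $L^2(\mathbb P)$.

We write $O_*$ for bounds in $L^2(\mathbb P)$ that hold for bounded $z,z'$, up to fixed powers of $1/|\operatorname{Im}z|$ and $1/|\operatorname{Im}z'|$. In this Appendix, $q$ denotes the Stieltjes transform on $\mathbb C\setminus[0,\infty)$ that extends the solution of Eq. (2). Let

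$$G=(S-z)^{-1},\qquad G_0=-\frac1{z(1+q\Lambda)},\qquad\Delta=\operatorname{tr}(G-G_0).$$

Then $\operatorname{tr}G_0$ is the Stieltjes transform of $p\rho$, and $\|G_0\|\le1/|\operatorname{Im}z|$. Consequently $\|P\|$, $q'$ and $1/q=-z+n^{-1}\operatorname{tr}P$ are $O_*(1)$.

Let $\varphi_a(\lambda)=\int\omega_a(t)1_{\lambda\le\sigma(t)}\,dt$, cut off smoothly on $[-2,-1]$. Then $\|\varphi_a\|_{C^k}\lesssim_kM^{10(k+1)}$, and

$$Y_a=-X_a-\theta\int\omega_a,\qquad X_a=\langle\varphi_a,\Delta\rangle.$$

**Deterministic equivalents.** Theorem 1.1 of Hachem, Loubaton, Najim and Vallet [24] applies under our bounds on $p/n$ and $\Lambda$. It states that for deterministic unit vectors $u,v$, the quantity $n\,\mathbb E|u^*(G-G_0)v|^2$ is bounded by a polynomial in $|z|$ and $1/\operatorname{dist}(z,\mathbb R_+)$. The polynomial depends only on those bounds. In particular,

$$G_{jj}=(G_0)_{jj}+O_*(n^{-1/2}),\qquad(SG)_{jj}=qP_j+O_*(n^{-1/2}).$$

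Let a tilde denote evaluation at $z'$. Equation (2) implies

$$\frac1n\operatorname{tr}P\tilde P=\frac1{q\tilde q}-\frac{z-z'}{q-\tilde q},\qquad1+\frac1n\operatorname{tr}PG_0=-\frac q{zq'}.$$

We use $SG\tilde G=(SG-S\tilde G)/(z-z')$, together with Cauchy's estimate when $z'$ is close to $z$. This gives

$$1+\frac1n\operatorname{tr}PG=-\frac q{zq'}+O_*(n^{-1/2}),\qquad\frac1n\operatorname{tr}PSG\tilde G=T(z,z')+O_*(n^{-1/2}),\tag{A1}$$

where

$$T(z,z')=\frac{\tilde q}{q-\tilde q}-\frac q{q'\,(z-z')}.$$

**Integration by parts.** Let $\phi=\phi(X)$ and its first partial derivatives be bounded by one. Gaussian integration by parts in $1+zG_{jj}=\sum_\mu W_{j\mu}(W^TG)_{\mu j}$ yields

$$\mathbb E[(1+zG_{jj})\phi]=\frac{\Lambda_j}n\,\mathbb E\Big[(n-\operatorname{tr}SG)G_{jj}\phi-(SG^2)_{jj}\phi+2\sum_a\partial_a\phi\,\big(\varphi_a'(S)SG\big)_{jj}\Big].$$

Insert $n-\operatorname{tr}SG=-z(nq+\Delta)$, divide by $z(1+q\Lambda_j)$, and sum over $j$. We obtain

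$$\mathbb E\Big[\Delta\,\phi\,\Big(1+\frac1n\operatorname{tr}PG\Big)\Big]=-\frac1{nz}\mathbb E[\phi\operatorname{tr}PSG^2]+\frac2{nz}\sum_a\mathbb E\big[\partial_a\phi\,\operatorname{tr}P\varphi_a'(S)SG\big].\tag{A2}$$

A priori $\Delta=O_*(n^{1/2})$. Equations (A1) and (A2) with $\phi=1$ then give $\mathbb E\Delta=O_*(1)$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\Delta\lesssim n^{-1}\,\mathbb E\operatorname{tr}|G|^4S=O_*(1).$$

Hence $\Delta=O_*(1)$.

The function $q$ is injective and zero-free on the simply connected domain $\mathbb C\setminus[0,\infty)$. So the functions

$$\Phi_1(z)=\frac12\log\frac{q'}{q^2},\qquad\Phi_2(z,z')=2\log\frac{q-\tilde q}{z-z'}$$

are analytic there, and we choose them real on the negative axis. Direct differentiation shows

$$\frac{q'}qT(z,z)=\Phi_1'(z),\qquad\frac{2q'}q\,\partial_{z'}T=\partial_z\partial_{z'}\Phi_2.$$

We insert Eq. (A1) into Eq. (A2), write $\varphi_a'(S)=-\langle\varphi_a,\partial_{z'}\tilde G\rangle$, and pair with a test function in $z$. The result is

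$$\mathbb E[(X_a-\mathfrak m_a)\phi]=\sum_{a'}\Sigma_{aa'}\,\mathbb E\,\partial_{a'}\phi+O(M^{k_2}p^{-1/2}).\tag{A3}$$

Here $k_2$ depends only on $\tau$, and

$$\mathfrak m_a=-\langle\varphi_a',\Phi_1\rangle,\qquad\Sigma_{aa'}=\langle\varphi_a'\otimes\varphi_{a'}',\Phi_2\rangle.$$

There are no jumps on the negative axis, so only the windows contribute. There, the jump of $\Phi_1$ divided by $2\pi i$ is $\frac1{2\pi}\arg(q'/q^2)$. The double jump of $\Phi_2$ divided by $(2\pi i)^2$ is the covariance in Eq. (7). Thus $\mathfrak m$ and $\Sigma$ are the mean and covariance of the Gaussian vector $\hat X_a=-\hat Y_a-\theta\int\omega_a$.

**Stein's equation.** For a Borel set $\mathcal A$, let $h(x)=\mathbb P(x+\eta\in\mathcal A)$. Its first and second partial derivatives are bounded by one. The same is true for

$$u(x)=\int_0^\infty\mathbb E\Big[h\big(\mathfrak m+e^{-t}(x-\mathfrak m)+\sqrt{1-e^{-2t}}\,(\hat X-\mathfrak m)\big)-h(\hat X)\Big]\,dt,$$

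which solves

$$(x-\mathfrak m)\cdot\nabla u-\operatorname{tr}(\Sigma\nabla^2u)=h-\mathbb Eh(\hat X).$$

Apply Eq. (A3) with $\phi=\partial_au$ and sum over $a$. This gives

$$|\mathbb Eh(X)-\mathbb Eh(\hat X)|\lesssim M^{k_2+6}p^{-1/2}.$$

We now fix $\epsilon$ so small that $100\alpha\epsilon(k_2+6)\le1/4$. The right side is then $O(p^{-1/4})$, uniformly in $\mathcal A$. ∎
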